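\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\He}{He}

\title{Phase transitions and sample complexity\\ of high-dimensional Gaussian mixtures with many clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many unlabeled points are needed to learn the centers of a mixture of $r$ unit-variance Gaussians in $n$ dimensions, when the centers are random with squared norm about $\rho$ and $r$ grows with $n$. For fixed $\rho$, any integer $d\ge2$ and $n^{d-2}\ll r\ll n^{d-1}$, we prove exact formulas for the mutual information and for the Bayes-optimal errors on the centers and on the density. Learning becomes possible at $a_d(\rho)\,nr^2$ points, with an explicit constant that jumps each time $r$ passes a power of $n$. The finite-rank replica theory gives only the first step of this staircase. We also find the exponent of the sample complexity whenever $\log r=o(n)$, from constant $\rho$ up to the value $2\log r$ at which points can be labeled. In particular, for constant $\rho$, polynomially many points suffice if and only if $n\ge(\log r)^{1+\Omega(1)}$.
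\end{abstract}

Mixture models are often fitted with many components, possibly more than there are dimensions, and with so much overlap that no single point can be assigned to its cluster. The centers can still be learned in this situation, because each point carries a little information about them. The exact theory of high-dimensional Gaussian mixture models (GMM) does not say at what cost. That theory, developed by Lesieur et al.~\cite{lesieur} and made rigorous by Miolane~\cite{miolane}, treats the data as a noisy matrix of bounded rank.

In this paper the number $r$ of clusters grows with the dimension $n$, up to $r=e^{o(n)}$. We ask three questions. (i) How many points are needed to estimate the centers? (ii) Is there a sharp threshold, and what is the optimal error above it? (iii) For how many clusters does the finite-rank picture remain correct?

Our starting point is the boundary $r=4+2\sqrt{m/n}$ between continuous and discontinuous transitions predicted in~\cite{lesieur} for $m$ data points. It singles out the scale $m\asymp nr^2$ with clusters at constant distance. We show that on this scale the data carry the same information as noisy observations of all the moment tensors of the centers. Tensors with far fewer than $nr$ entries can be discarded, and in those with far more the centers decouple. All results below are proved. They concern statistical limits, and our estimators are not efficient.

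\section{Model and setting}

We use the model of~\cite{lesieur}. The vectors $V_1,\dots,V_r$ are independent $N(0,I_n)$, and the data $X=(x_1,\dots,x_m)$ are
\begin{equation}
x_j=\sqrt{\rho/n}\;V_{t_j}+U_j ,
\end{equation}
with independent uniform labels $t_j\in\{1,\dots,r\}$ and independent noise $U_j\sim N(0,I_n)$. Two centers are thus at distance about $\sqrt{2\rho}$. The parameters $r$ and $\rho$ are known. We write $P_V$ for the law of a point given $V=(V_1,\dots,V_r)$. All limits are taken as $n\to\infty$ with $r\to\infty$, and $A\ll B$ means $A/B\to0$.

The centers are identifiable only up to a permutation $\pi$, so the optimal error is
\begin{equation}
\MMSE=\inf_{\hat V(X)}\ \E\min_{\pi}\frac1{nr}\sum_{k=1}^r\|V_k-\hat V_{\pi(k)}\|^2 .
\end{equation}
Randomized estimators do not lower this infimum. The estimate $\hat V=0$ has error $1$, so $\MMSE\to1$ means that the data are useless for locating the centers. We also consider the optimal error on the density, in Kullback--Leibler divergence,
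\begin{equation}\label{eq:KL}
\KL=\inf_{\hat P(X)}\E\,D(P_V\|\hat P)=I(V;x_{m+1}\mid X).
\end{equation}
We do not study the labels. For $\rho\le(2-\epsilon)\log r$, only a vanishing fraction of them can be recovered even when $V$ is known, by the strong converse for the Gaussian channel.

\section{Relation to previous works}

For fixed $r$ and $m/n$, the phase diagram was derived in~\cite{lesieur}, the underlying replica formula was proved in~\cite{miolane}, and moment bounds on the threshold were given in~\cite{banks}. For related matrix models, Reeves~\cite{reeves} allows the rank to grow like a power of $n$ below $1/20$. The reduction of a growing rank to rank one was conjectured for symmetric matrices in~\cite{pbm}. It was proved for slowly growing rank in~\cite{bkr}, and for even-order tensors of fixed rank in~\cite{morsi}. We need such a reduction for sums of tensors whose rank is polynomially larger than $n$.

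In learning theory, Regev and Vijayaraghavan~\cite{rv} showed that polynomially many points suffice at separation $\Omega(\sqrt{\log r})$; see also~\cite{kc,egv}. They also showed that this fails at separation $o(\sqrt{\log r})$, even for random centers in dimension $O(\log r)$. On the other hand, generic mixtures with $r=n^{O(1)}$ are polynomially learnable~\cite{anderson}. Theorem~\ref{thm:exp} locates the boundary between these two behaviors for random centers.

The closest work is that of Romanov, Bendory and Ordentlich~\cite{rbo}, for centers uniform on a sphere. When $\log r=o(n)$, they prove that unlabeled points are as good as labeled ones for $\rho\ge(2+\epsilon)\log r$. For $\rho=\gamma\log r$ with $\gamma<2$ they prove that a diverging factor is lost, with a lower bound of order at most $\sqrt{\log r/\log\log r}$. For Gaussian centers we show that the loss is a power of $r$ and find that power. Carpentier and Verzelen~\cite{cv} study the complementary problem of recovering labels by low-degree polynomials when $r>n$. Their threshold changes form at half-integer powers of $n$.

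Several ideas we use come from elsewhere. Staircases indexed by Hermite degree are known for kernel methods~\cite{gmmm}. Heuristic studies of wide neural networks predict that low degrees are learned before individual units~\cite{bcnps}, and give fixed-point equations of the same form as ours~\cite{nb}. Our replacement of data points by Gaussian observations is in the spirit of channel universality~\cite{kxz} and of white-noise approximation~\cite{nussbaum}. Treating interference as noise comes from mismatched decoding~\cite{lapidoth}. The formula for a single spike is a case of a theorem of Chen, Mourrat and Xia~\cite{cmx}. The proof of Theorem~\ref{thm:exp} follows the outline of~\cite{rbo}, a rate-distortion bound and a search over a net, with new information bounds and new tests.

\section{Summary of Main Results}

For an integer $d\ge2$, let $\xi_d$ be the exponential series with its terms of degree below $d$ removed, and define a potential and a threshold by
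\begin{equation}
\xi_d(q)=\sum_{l\ge d}\frac{(\rho q)^l}{l!},\qquad
\Phi(q)=a\,\xi_d(q)+q+\log(1-q),\qquad
a_d(\rho)=\inf_{0<q<1}\frac{-q-\log(1-q)}{\xi_d(q)} .
\end{equation}

\begin{theorem}\label{thm:exact}
Fix $\rho>0$, $a>0$ and an integer $d\ge2$. Suppose that $n^{d-2}\ll r\ll n^{d-1}$ and $m/(nr^2)\to a$. Then
\begin{equation}\label{eq:MI}
\frac{I(V;X)}{nr}\longrightarrow\frac12\Big(a\,\xi_d(1)-\max_{0\le q<1}\Phi(q)\Big).
\end{equation}
If $a\ne a_d(\rho)$, then $\Phi$ has a unique maximizer $q_*$, which is positive exactly when $a>a_d(\rho)$, and
\begin{equation}\label{eq:errors}
\MMSE\longrightarrow1-q_*,\qquad 2r\,\KL\longrightarrow\xi_d(1)-\xi_d(q_*).
\end{equation}
\end{theorem}

There are therefore two phases.
\begin{itemize}
\item \textbf{IMPOSSIBLE}, $a<a_d(\rho)$. No estimator of the centers does better than $\hat V=0$. The density error stays on a plateau, where the moments of order below $d$ have been learned and the others have not.
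\item \textbf{POSSIBLE}, $a>a_d(\rho)$. The centers can be estimated with error $1-q_*<1$, where $q_*/(1-q_*)=a\,\xi_d'(q_*)$.
\end{itemize}

\begin{proposition}\label{prop:steps}
For every $\rho>0$ we have $a_2<a_3<\cdots$, and $a_d\sim d!\,\rho^{-d}\log d$ as $d\to\infty$. If $\rho\le2$, then $a_2=\rho^{-2}$ and the transition for $d=2$ is continuous. If $\rho>2$, then $a_2<\rho^{-2}$. If $\rho>2$ or $d\ge3$, then $q_*$ jumps at the threshold.
\end{proposition}

In these units the spectral threshold of~\cite{lesieur} is $a=\rho^{-2}$, and on that line the condition $\rho>2$ reads $r>2\sqrt{m/n}$. The large-$r$ form of the boundary predicted there is thus correct for all $1\ll r\ll n$. For $r\gg n$ the picture changes. If $\rho\le2$, or if $d$ is large, there is a range of sample sizes above the spectral threshold in which no method at all can learn the centers.

Our second theorem covers growing separation and far larger mixtures.

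\begin{theorem}\label{thm:exp}
Suppose that $\log r=o(n)$, that $\rho$ is bounded away from $0$, and that $\rho/\log r\to\gamma\in[0,\infty)$. Set
\begin{equation}
\theta=\begin{cases}
2+\dfrac{\log\big((\log r)/\rho\big)}{\log(n/\log r)} & \text{if }\gamma=0,\\[3mm]
2-\gamma & \text{if }0<\gamma\le2/3,\\[1mm]
(2+\gamma)^2/(8\gamma) & \text{if }2/3\le\gamma\le2,\\[1mm]
1 & \text{if }\gamma\ge2 .
\end{cases}
\end{equation}
Fix $\epsilon\in(0,1)$. If $m\le n\,r^{(1-\epsilon)\theta}$, then $\MMSE\to1$. If $m\ge n\,r^{(1+\epsilon)\theta}$, then $\MMSE\to0$.
\end{theorem}

In the first case $\theta$ depends on $n$ and may diverge. For fixed $\rho$ and $n=(\log r)^{1+c}$, the sample complexity is $r^{2+1/c+o(1)}$. For fixed $\rho$ and $\log r\ll n\le(\log r)^{1+o(1)}$, it is superpolynomial. The case $\gamma>2$ is essentially contained in~\cite{rbo}, and is included for completeness.

\section{Equivalent Gaussian Channel}

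\subsection{Hermite expansion}

Averaged over $V$, a point has law $\bar P=N(0,(1+\rho/n)I_n)$. Let $\ell_k$ be the density of the $k$th component with respect to $\bar P$, and let $L=r^{-1}\sum_k\ell_k=dP_V/d\bar P$. For fixed $x$, the $\ell_k(x)$ are i.i.d.\ with mean $1$. Put $y=x/\sqrt{1+\rho/n}$ and $\tau^2=\rho/(n+\rho)$. In terms of the orthonormal Hermite polynomials $h_\beta$, $\beta\in\mathbb N^n$, Mehler's formula reads
\[
\ell_k(x)=\sum_\beta\tau^{|\beta|}h_\beta(V_k)\,h_\beta(y).
\]
Let $L_l$ be the vector of the coefficients of $L$ of degree $l$. Norms of functions are taken in $L^2(\bar P)$, so that $\|L-1\|^2=\sum_{l\ge1}\|L_l\|^2$. With $w_l=\binom{n+l-1}{l}\tau^{2l}$ we have
\begin{equation}\label{eq:w}
\E\|L_l\|^2=\frac{w_l}{r}\quad(l\ge1),\qquad \sum_{l\ge0}w_l\,\omega^l=(1-\omega\tau^2)^{-n}.
\end{equation}
Gaussian integration gives, for $0\le\lambda<1/\tau$,
\begin{align}
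\E\int\ell_1^{1+\lambda}\,d\bar P&=(1-\tau^2)^{-n\lambda/2}(1-\lambda^2\tau^2)^{-n/2},\label{eq:mom}\\
\E\,\ell_1(x)^2&=(1-\tau^4)^{-n/2}\exp\Big(\frac{\tau^2\|y\|^2}{1+\tau^2}\Big).\label{eq:mom2}
\end{align}

From here to the end of Section~\ref{sec:errors} we work under the hypotheses of Theorem~\ref{thm:exact}. Then $w_l\to\rho^l/l!$ and $\sum_lw_l\to e^\rho$. Independence and \eqref{eq:mom} with $\lambda=3$ give
\begin{equation}\label{eq:four}
\E\int(L-1)^4\,d\bar P\le\frac3{r^2}\,\E\int(\ell_1-1)^4\,d\bar P=O(r^{-2}).
\end{equation}

Let $u_k=V_k/\|V_k\|$ and $T_l=\sum_ku_k^{\otimes l}$. We identify the vector $(h_\beta(V_k))_{|\beta|=l}$ isometrically with the symmetric tensor $H_l(V_k)/\sqrt{l!}$, where $H_l(V_k)$ is the orthogonal projection of $V_k^{\otimes l}$ on Hermite degree $l$. Both $\E\|H_l(V_k)\|^2$ and $\E\|V_k\|^{2l}$ equal $(1+o(1))n^l$, so $\E\|H_l(V_k)-V_k^{\otimes l}\|^2=o(n^l)$. Write $\Var S=\E\|S-\E S\|^2$. Since $\|V_k\|/\sqrt n\to1$ in every $L^p$ and the centers are independent,
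\begin{equation}\label{eq:tensor}
\Var\Big(rL_l-\sqrt{\rho^l/l!}\;T_l\Big)=o(r)\qquad\text{for each fixed }l\ge1 .
\end{equation}

\subsection{Facts on Gaussian channels}

Below, $S$ and $S'$ are finite-dimensional functions of $V$, each $W$ is fresh standard Gaussian noise, and $\cO$ denotes other observations. Put $\mmse(S\mid\cO)=\E\|S-\E[S\mid\cO]\|^2$. The I-MMSE formula~\cite{gsv} states that
\[
I(V;S+W\mid\cO)=\frac12\int_0^1\mmse(S\mid\cO,\sqrt t\,S+W)\,dt .
\]
The derivative of the integrand is minus the expected squared Frobenius norm of the posterior covariance~\cite{pp}. It therefore lies in $[-\E\|S\|^4,0]$. Hence
\begin{equation}\label{eq:immse}
\tfrac12\mmse(S\mid\cO,S+W)\le I(V;S+W\mid\cO)\le\tfrac12\mmse(S\mid\cO),
\end{equation}
and the two bounds differ by at most $\E\|S\|^4/2$.

Write $\I[S]=I(V;S+W)$. If $S$ has $M$ coordinates, then
\begin{equation}\label{eq:cap}
\I[S']\le\I[S,S']\le\I[S]+\I[S'],\qquad \I[S]\le\frac M2\log\Big(1+\frac{\Var S}{M}\Big).
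\end{equation}
We also need a continuity property:
\begin{equation}\label{eq:cont}
\Var S=O(N)\ \text{ and }\ \Var(S-S')=o(N)\quad\Longrightarrow\quad\I[S]-\I[S']=o(N).
\end{equation}
To see this, write $S+W$ as the sum of $S'+\sqrt{1-\delta}\,W_1$ and $S-S'+\sqrt\delta\,W_2$. By \eqref{eq:cap} and concavity in the signal-to-noise ratio, $\I[S]\le\I[S']/(1-\delta)+\Var(S-S')/(2\delta)$. Let $\delta\to0$ slowly, and then exchange $S$ and $S'$.

\subsection{Replacing the data points}

\begin{lemma}\label{lem:one}
Let $x\sim P_V$ be conditionally independent of $\cO$ given $V$. Uniformly in $\cO$,
\[
I(\cO;x)=\tfrac12\,\E\big\|\E[L\mid\cO]-1\big\|^2+O(r^{-3/2}).
\]
\end{lemma}

\begin{proof}
With $L_\cO=\E[L\mid\cO]$ we have $I(\cO;x)=\E\int(L_\cO\log L_\cO-L_\cO+1)\,d\bar P$. For all $z\ge0$,
\[
\big|z\log z-z+1-\tfrac12(z-1)^2\big|\le\tfrac12|z-1|^3 .
\]
By Jensen's inequality and \eqref{eq:four}, $\E\int|L_\cO-1|^3d\bar P\le\E\int|L-1|^3d\bar P=O(r^{-3/2})$.
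\end{proof}

\begin{lemma}\label{lem:swap}
Let $S_0$ be a function of $V$ with $\Var S_0=O(nr)$. Then
\[
\lim_{D\to\infty}\limsup_{n\to\infty}\frac1{nr}\Big|I(V;X,S_0+W)-\I\Big[S_0,\big(\sqrt{an\rho^l/l!}\;T_l\big)_{d\le l\le D}\Big]\Big|=0 .
\]
\end{lemma}

\begin{proof}
Let $L_{\le D}=(L_1,\dots,L_D)$. Applying Lemma~\ref{lem:one} to $V$ and to $\cO$ gives
\[
I(V;x\mid\cO)=I(V;x)-I(\cO;x)=\tfrac12\mmse(L\mid\cO)+O(r^{-3/2}).
\]
By \eqref{eq:immse} and \eqref{eq:four},
\[
I(V;L_{\le D}+W\mid\cO)=\tfrac12\mmse(L_{\le D}\mid\cO)+O(r^{-2}).
\]
These two quantities differ by at most $r^{-1}\sum_{l>D}w_l+O(r^{-3/2})$.

Replace the $m$ points one at a time by observations $L_{\le D}+W$, taking for $\cO$ all the other observations present at that step. By the chain rule, the mutual information changes in total by at most $nr\,(a\,\xi_{D+1}(1)+o(1))$. The $m$ Gaussian observations are equivalent to a single one of $\sqrt m\,L_{\le D}$.

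The degrees $l<d$ have $O(n^{d-1})=o(nr)$ coordinates and total variance $O(nr)$. By \eqref{eq:cap}, removing them costs $o(nr)$. For the remaining degrees, apply \eqref{eq:tensor} and \eqref{eq:cont}.
\end{proof}

\section{Decoupling of the Clusters}

For a power series $\zeta$ with nonnegative coefficients, define
\[
\psi(\zeta)=\frac12\min_{0\le q<1}\big\{\zeta(1)-\zeta(q)-q-\log(1-q)\big\}.
\]
The next lemma is known. The appendix explains how it follows from~\cite{cmx}.

\begin{lemma}\label{lem:spike}
Let $u$ be uniform on the unit sphere, and let $\zeta(q)=\sum_{l=1}^Db_lq^l$ with $b_l\ge0$. Then $n^{-1}\,\I[(\sqrt{nb_l}\,u^{\otimes l})_{l}]\to\psi(\zeta)$.
\end{lemma}

\begin{proposition}\label{prop:dec}
Let $\zeta(q)=\sum_{l=d}^Db_lq^l$ with $b_l\ge0$, let $s\ge0$, and put $\zeta_s(q)=\zeta(q)+sq$. If $r\ll n^{d-1}$, then
\[
\frac1{nr}\,\I\big[(\sqrt{nb_l}\,T_l)_{l},\,(\sqrt{ns}\,u_k)_{k}\big]\longrightarrow\psi(\zeta_s).
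\]
\end{proposition}

\begin{proof}
Denote the observations by $Y_l$ and $Z_k$, and all of them together by $\cO$. Let $I_1$ be the mutual information in Lemma~\ref{lem:spike} for $\zeta_s$. For any fixed unit vector $w$,
\begin{equation}\label{eq:I1}
I_1=n\zeta_s(1)-\E\log\int e^{G(v)+n\zeta_s(v\cdot w)}\,dv ,
\end{equation}
where $dv$ is the uniform probability on the sphere and $G$ is a centered Gaussian field with covariance $n\zeta_s(v\cdot v')$. Since the $u_k$ are independent,
\[
r\,I(u_1;\cO)\le I(V;\cO)\le r\,I(u_1;\cO\mid u_2,\dots,u_r)=rI_1 .
\]
It remains to prove that $I(u_1;\cO)\ge I_1-o(n)$.

We decode $u_1$ as if the other centers were absent. Put $c_k=v\cdot u_k$, $\bar\zeta=\E\,\zeta(u_1\cdot u_2)\ge0$, and
\begin{align*}
H(v)&=\sum_l\sqrt{nb_l}\,\langle Y_l,v^{\otimes l}\rangle+\sqrt{ns}\,Z_1\cdot v-n(r-1)\bar\zeta\\
&=G(v)+nsc_1+n\sum_k\zeta(c_k)-n(r-1)\bar\zeta ,
\end{align*}
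where $G$ is independent of $V$. The divergence from the posterior of $u_1$ to the measure proportional to $e^{H(v)}dv$ is nonnegative, and $\E H(u_1)=n\zeta_s(1)$. Therefore
\begin{equation}\label{eq:gmi}
I(u_1;\cO)\ge n\zeta_s(1)-\E\log\int e^{H(v)}\,dv .
\end{equation}
If $d=2$, call every index $k$ \emph{large}. If $d\ge3$, call $k$ large when $|c_k|>n^{-1/10}$, and small otherwise. Let $J(v)$ consist of the large indices and the index $1$.

\emph{Large overlaps.} We define an event $\mathcal E$ on $V$, of probability $1-e^{-\Omega(\sqrt n)}$, and a set $\mathcal W$ of $e^{o(n)}$ unit vectors depending only on $V$.

For $d=2$, let $\mathcal E$ be the event that the matrix $(u_1,\dots,u_r)$ has operator norm at most $1+2\sqrt{r/n}+n^{-1/4}$. Let $\mathcal W$ be an $(r/n)$-net of the unit sphere of its column space, of size at most $(3n/r)^r$.

For $d\ge3$, let $\mathcal E$ be the event that $|u_k\cdot u_j|\le n^{-1/4}$ for all $k\ne j$. Any set of at most $3n^{1/5}$ of the $u_k$ then has a Gram matrix of norm $1+o(1)$, which forces $|J(v)|\le2n^{1/5}$ for every $v$. Let $\mathcal W$ be the union of $(1/n)$-nets of the unit spheres of all spans of at most $2n^{1/5}$ of the $u_k$.

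In both cases, on $\mathcal E$, the quantity $R=(\sum_{k\in J(v)}c_k^2)^{1/2}$ is at most $1+o(1)$ times the length of the projection of $v$ on the span of $\{u_k:k\in J(v)\}$. So $R\le\max_{w\in\mathcal W}v\cdot w+o(1)$, uniformly in $v$. All the monomials of $\zeta$ have degree at least $2$, hence
\begin{equation}\label{eq:large}
sc_1+\sum_{k\text{ large}}\zeta(c_k)\le\zeta_s(R)\le\max_{w\in\mathcal W}\zeta_s(v\cdot w)+o(1).
\end{equation}
Outside $\mathcal E$ we set $\mathcal W=\{u_1\}$.

\emph{Small overlaps.} For $d=2$ put $\Gamma=0$. For $d\ge3$ put
\[
\Gamma(v)=\sum_kz_k-n(r-1)\bar\zeta,\qquad z_k=n\zeta(c_k)\one\{k\text{ small}\}.
\]
Fix $v$ and $\lambda>1$. The $c_k$ are i.i.d.\ with $\Pr(|c_k|>t)\le2e^{-nt^2/2}$. We have $|z_k|\le\zeta(1)n|c_k|^d$, and since $d\ge3$ the truncation gives $\lambda|z_k|\le nc_k^2/4$ for large $n$. Thus
\[
\E e^{\lambda z_k}\le1+\lambda\E z_k+\lambda^2\E\big[z_k^2e^{nc_k^2/4}\big]\le\exp\big(\lambda\E z_k+O(n^{2-d})\big).
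\]
Moreover $r\E z_1-n(r-1)\bar\zeta=O(1)$ and $rn^{2-d}=o(n)$. So $\E e^{\lambda\Gamma(v)}\le e^{o(n)}$, and by Jensen's inequality
\begin{equation}\label{eq:small}
\E\log\int e^{\lambda\Gamma(v)}\,dv\le o(n).
\end{equation}

\emph{Conclusion.} Let $A(v)=G(v)+n\max_{w\in\mathcal W}\zeta_s(v\cdot w)$. By \eqref{eq:large},
\[
H\le A+\Gamma+o(n)+O(nr)\one_{\mathcal E^c},
\]
and the last term has mean $o(1)$. H\"older's inequality gives
\[
\log\int e^{A+\Gamma}dv\le\log\int e^{A}dv+\frac2\lambda\sup_v|A(v)|+\frac1\lambda\log\int e^{\lambda\Gamma}dv .
\]
Here $\E\sup|A|=O(n)$, because a standard Gaussian tensor of fixed order has expected operator norm $O(\sqrt n)$. Finally,
\[
\log\int e^Adv\le\log|\mathcal W|+\max_{w\in\mathcal W}\log\int e^{G(v)+n\zeta_s(v\cdot w)}dv .
\]
Given $V$, each logarithm in the maximum has mean $n\zeta_s(1)-I_1$ by \eqref{eq:I1}, and is an $O(\sqrt n)$-Lipschitz function of the Gaussian noise. The expected maximum exceeds this mean by at most $O(\sqrt{n\log|\mathcal W|})=o(n)$. With \eqref{eq:gmi} and \eqref{eq:small} we get $I(u_1;\cO)\ge I_1-O(n/\lambda)-o(n)$. Now let $\lambda\to\infty$.
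\end{proof}

\section{Analysis for Mixture of Gaussians}

To compute the errors we add two side channels. Let
\[
p=2d,\qquad\kappa(q)=q^p+q^{p+1}+q^{p+2},\qquad T=(T_p,T_{p+1},T_{p+2}).
\]
For $s,\eta\ge0$, let $Z=(\sqrt{ns}\,u_k+W_k)_{k\le r}$ and $Y=\sqrt{n\eta}\,T+W$. Signal-to-noise ratios add when a tensor is observed twice. So Lemma~\ref{lem:swap} and Proposition~\ref{prop:dec} give
\begin{equation}\label{eq:master}
\frac1{nr}\,I(V;X,Z,Y)\longrightarrow\psi(a\xi_d+s\,\mathrm{id}+\eta\kappa),
\end{equation}
where $\mathrm{id}(q)=q$. The case $s=\eta=0$ is \eqref{eq:MI}.

\subsection{Analysis of the phase transitions}

Let $\varphi_d(q)=(-q-\log(1-q))/\xi_d(q)$. For $0<q<1$, the sign of $\Phi(q)$ is that of $a-\varphi_d(q)$. If $a<a_d$, the only maximizer of $\Phi$ is therefore $0$. If $a>a_d$, all maximizers lie in $(0,1)$. Now
\[
\Phi'(q)=\sum_{j\ge1}\Big(\frac{a\rho^{j+1}}{j!}\one\{j\ge d-1\}-1\Big)q^j .
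\]
The sequence $\rho^{j+1}/j!$ is unimodal, so these coefficients change sign at most twice. By Descartes' rule of signs for power series~\cite[Part V]{ps}, $\Phi'$ has at most two zeros in $(0,1)$. Two maximizers would produce three zeros, so the maximizer $q_*$ is unique.

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
We have $\varphi_2(0^+)=\rho^{-2}$ and
\[
-q-\log(1-q)-\rho^{-2}\xi_2(q)=\sum_{l\ge3}\Big(1-\frac{\rho^{l-2}}{(l-1)!}\Big)\frac{q^l}{l}.
\]
For $\rho\le2$ this is positive on $(0,1)$. Then $a_2=\rho^{-2}$, and the set $\{\varphi_2<a\}$, which contains $q_*$, shrinks to $0$ as $a\downarrow a_2$. For $\rho>2$ the cubic coefficient is negative, so $a_2<\rho^{-2}$. For $d\ge3$ we have $\varphi_d(0^+)=\infty$. In these last two cases $\varphi_d(0^+)>a_d$, so $q_*$ stays away from $0$ as $a\downarrow a_d$.

For $d\ge3$ the infimum of $\varphi_d$ is attained, and $\varphi_d>\varphi_{d-1}$ pointwise. Hence $a_d>a_{d-1}$.

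As $d\to\infty$, $\xi_d(q)\sim(\rho q)^d/d!$ uniformly in $q$. It remains to check that the infimum of $q^{-d}(-q-\log(1-q))$ is asymptotic to $\log d$, as for a spiked tensor~\cite{pwb}. The choice $q=1-1/(d\log d)$ gives the upper bound. If $1-q\le(\log d)^2/d$, the expression is at least $\log d-2\log\log d-1$. Otherwise it is at least $q^{2-d}/2\gg\log d$.
\end{proof}

\subsection{Optimal errors}\label{sec:errors}

Assume $a\ne a_d$. By uniqueness of $q_*$, the minimizers in the definition of $\psi(\zeta)$ tend to $q_*$ when $\zeta\to a\xi_d$ uniformly on $[0,1]$. Evaluating each of two minima at a minimizer of the other shows that, for fixed $\chi$,
\begin{equation}\label{eq:env}
\frac2\delta\big(\psi(\zeta+\delta\chi)-\psi(\zeta)\big)\longrightarrow\chi(1)-\chi(q_*)\qquad\text{as }\delta\downarrow0\text{ and }\zeta\to a\xi_d .
\end{equation}

\paragraph{The density.} By \eqref{eq:KL}, $\KL$ is the increment of $I(V;X)$ in $m$. These increments are nonincreasing, because the points are conditionally i.i.d. So $\KL$ lies between the average increments over the next and the previous $\lfloor\delta nr^2\rfloor$ points. Equations \eqref{eq:master} and \eqref{eq:env} with $\chi=\xi_d$ give the second limit in \eqref{eq:errors}.

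\paragraph{Lower bound for the centers.} Since $\E\|V_k/\sqrt n-u_k\|^2\to0$, we may estimate $u_k$ in place of $V_k/\sqrt n$. Take any estimates $\hat v_k(X)$ and let $\Pi$ be their optimal permutation. By \eqref{eq:immse},
\[
I(V;Z\mid X)\le\log r!+I(V;Z\mid X,\Pi)\le o(nr)+\frac{ns}2\,\E\sum_k\|u_k-\hat v_{\Pi(k)}\|^2 .
\]
Apply \eqref{eq:master}, and let $s\to0$ in \eqref{eq:env} with $\chi=\mathrm{id}$. This gives $\liminf\MMSE\ge1-q_*$.

\paragraph{Upper bound for the centers.} We may assume $q_*>0$. The side information $Z$ breaks the symmetry between the clusters, but the statistician does not have it. We show that a simulated copy of $Z$ works equally well.

\emph{Step 1: three estimates.} Write $X^j=(x_1,\dots,x_j)$. We have
\[
\sum_{j<m}I(Z;x_{j+1}\mid X^j)=I(Z;X)\le I(Z;V)\le nrs/2 .
\]
So there is a deterministic $m'$ between $m_0=\lfloor(1-\sqrt s)m\rfloor$ and $m$ for which $X'=X^{m'}$ satisfies $I(Z;x_{m'+1}\mid X')=O(\sqrt s/r)$. Define
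\[
\hat u_k=\E[u_k\mid X',Z],\qquad B=\E[T\mid X',Z],\qquad\bar B=\E[T\mid X'].
\]
Lemma~\ref{lem:one}, applied to $(X',Z)$ and to $X'$, gives
\[
\E\big\|\E[L\mid X',Z]-\E[L\mid X']\big\|^2=O(\sqrt s/r+r^{-3/2}).
\]
By \eqref{eq:tensor} it follows that $\E\|B-\bar B\|^2\le O(\sqrt s\,r)+o(r)$. Next take $\eta=s$. By \eqref{eq:immse},
\[
\frac{nrs}{2}\big(1-\E\|\hat u_1\|^2\big)\le I(V;Z\mid X^{m_0}),\qquad
\frac{ns}2\big(\E\|T\|^2-\E\|B\|^2\big)\ge I(V;Y\mid X,Z).
\]
Also $\E\|T\|^2=r\kappa(1)+O(r^2n^{-d})=r\kappa(1)+o(r)$. We evaluate the two informations with \eqref{eq:master} and \eqref{eq:env}, and let $s=s_n\to0$ slowly enough. This yields
\begin{equation}\label{eq:three}
\E\|\hat u_1\|^2\ge q_*-o(1),\qquad\E\|B\|^2\le r\kappa(q_*)+o(r),\qquad\E\|B-\bar B\|^2=o(r).
\end{equation}

\emph{Step 2: the structure of $B$.} Let $\hat T$ be defined like $T$, with $\hat u_k$ in place of $u_k$. The polynomial $\kappa$ is strictly convex on $\R$ and satisfies $\kappa(t)\ge\frac34t^p$. By Jensen's inequality,
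\[
\langle B,\hat T\rangle=\sum_{k,j}\E[\kappa(u_k\cdot\hat u_j)\mid X',Z]\ge\sum_{k,j}\kappa(\hat u_k\cdot\hat u_j)=\|\hat T\|^2 .
\]
Hence $\|B-\hat T\|^2+\|\hat T\|^2\le\|B\|^2$, and by \eqref{eq:three}
\[
\E\|B-\hat T\|^2+\E\sum_{k\ne j}\kappa(\hat u_k\cdot\hat u_j)+r\,\E\kappa(\|\hat u_1\|^2)\le r\kappa(q_*)+o(r).
\]
Compare $\kappa$ with its tangent at $q_*$ and use the first bound in \eqref{eq:three}. The last term on the left is then at least $r\kappa(q_*)-o(r)$, and by strict convexity
\begin{equation}\label{eq:struct}
\E\|\hat T-\bar B\|^2=o(r),\qquad\E\sum_{k\ne j}\kappa(\hat u_k\cdot\hat u_j)=o(r),\qquad\|\hat u_1\|^2\to q_*\text{ in probability}.
\end{equation}

\emph{Step 3: the estimator.} Draw a fresh $Z'$ from the conditional law of $Z$ given $X'$. Compute $\hat u'_k$ and $\hat T'$ from $(X',Z')$ by the same formulas. These depend only on the data and on independent randomness. They also satisfy \eqref{eq:struct}, with the same $\bar B$. Therefore $\E\|\hat T-\hat T'\|^2=o(r)$.

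Fix $0<\delta<q_*/18$. Call $k$ \emph{good} if $|\|\hat u_k\|^2-q_*|\le\delta$ and $\hat u_k\cdot\hat u_j\le q_*/2$ for all $j\ne k$. Define good indices for the $\hat u'_j$ in the same way. By \eqref{eq:struct}, the expected number of other indices is $o(r)$, and deleting them changes $\hat T$ and $\hat T'$ by $o(\sqrt r)$ in $L^2$. So for $l=p,p+1,p+2$,
\[
\E\sum_{k,j\text{ good}}(\hat u_k\cdot\hat u'_j)^l=\E\|\hat T_l\|^2+o(r)=rq_*^l+o(r).
\]
The polynomial $t^p(1-(t-q_*)^2/\delta^2)$ is a combination of these three monomials. It equals $q_*^p$ at $t=q_*$ and is at most $(q_*+\delta)^p\one\{t\ge q_*-\delta\}$. The expected number of good pairs with $\hat u_k\cdot\hat u'_j\ge q_*-\delta$ is thus at least $r(1-O(\delta))-o(r)$.

Each such pair has $\|\hat u_k-\hat u'_j\|^2\le4\delta$. Two good vectors of the same family are at squared distance at least $q_*-2\delta>16\delta$, so these pairs form a matching. Extending it to a permutation $\pi$, we get
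\[
\E\,\frac1r\sum_k\|\hat u_k-\hat u'_{\pi(k)}\|^2\le O(\delta)+o(1).
\]
Finally $\E\|u_k-\hat u_k\|^2\le1-q_*+o(1)$ by \eqref{eq:three}. The triangle inequality and $\delta\to0$ give $\limsup\MMSE\le1-q_*$. This completes the proof of Theorem~\ref{thm:exact}. \qed

\subsection{Very large number of clusters: lower bound}

We now work under the hypotheses of Theorem~\ref{thm:exp}, and put $\Lambda=\log(n/\log r)\to\infty$. Apply the Gaussian rate-distortion bound to the optimally permuted estimate. Since the permutation has entropy at most $\log r!$,
\[
\frac{nr}2\log\frac1\MMSE\le I(V;X)+\log r! .
\]
As $\log r!=o(nr)$, it suffices to prove that $I(V;X)=o(nr)$ for $m=\lfloor nr^{(1-\epsilon)\theta}\rfloor$.

\paragraph{The case $\gamma>0$.} We have $I(V;X)\le m\,\E\log L(x_1)$. Condition on $t_1=1$ and apply Jensen's inequality to the other centers. For fixed $\lambda\in(0,1]$, the bound $\log(1+z)\le z^\lambda/\lambda$ and \eqref{eq:mom} give
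\[
\E\log L(x_1)\le\E\int\ell_1\log(1+\ell_1/r)\,d\bar P\le r^{-\lambda+\gamma\lambda(1+\lambda)/2+o(1)} .
\]
The claim follows, because $\sup_{0<\lambda\le1}\{1+\lambda-\gamma\lambda(1+\lambda)/2\}=\theta$.

\paragraph{The case $\gamma=0$.} Here $2\le\theta=O(\log\log r)$. We first reveal the low moments, as in the covering bound of Yang and Barron~\cite{yb}. Put $\delta=\epsilon/2$ and $K=(1-\delta)(\log r)/\Lambda$. The number of multi-indices with $1\le|\beta|\le K$ is
\[
M\le(2en/K)^K=r^{1-\delta+o(1)} .
\]
Let $\hat L$ be the expansion of $L$ truncated at degree $K$, with independent $N(0,1/m)$ noise added to its $M$ nonconstant coefficients. By \eqref{eq:cap}, $I(V;\hat L)\le\frac M2\log(1+m)=o(nr)$. Moreover
\[
I(V;X)\le I(V;\hat L)+m\,I(V;x_1\mid\hat L).
\]
Predict $x_1$ by the density proportional to $Q=\max(\hat L,1/2)$. Using $\log z\le z-1$ twice,
\[
I(V;x_1\mid\hat L)\le\E\int\Big(L\log\frac LQ-L+Q\Big)d\bar P\le\E\int\frac{(L-Q)^2}{Q}\,d\bar P .
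\]
Since $(L-Q)^2\le(L-\hat L)^2+\one\{L<1/2\}$, we obtain
\begin{equation}\label{eq:terms}
m\,I(V;x_1\mid\hat L)\le2M+\frac{2m}r\sum_{l>K}w_l+2m\,\E\,\bar P(L<1/2).
\end{equation}

For the second term, use \eqref{eq:w} with $\omega=\delta(\log r)/\rho\ge1$:
\[
\sum_{l>K}w_l\le\omega^{-K}(1-\omega\tau^2)^{-n}\le r^{-(1-\delta)(\theta-2)+\delta+o(1)} .
\]
That term is therefore at most $nr\cdot r^{-\delta\theta-\delta+o(1)}$.

For the third term, suppose first that $\|y\|^2\le n(\log r)/(3\rho)$. Then $\E\ell_1(x)^2\le\sqrt r$ by \eqref{eq:mom2}. The lower-tail bound for averages of i.i.d.\ nonnegative variables gives
\[
\Pr\big(L(x)<1/2\big)\le\exp\Big(-\frac{r}{8\,\E\ell_1(x)^2}\Big)\le e^{-\sqrt r/8}\le r^{-\theta}.
\]
The remaining $x$ have $\bar P$-probability at most $2^{n/2}r^{-n/(12\rho)}\le r^{-n/(13\rho)}$. This is also at most $r^{-\theta}$, since $\theta\le2+\log(n/\rho)$. All three terms of \eqref{eq:terms} are $o(nr)$, as required. \qed

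\subsection{Very large number of clusters: a matching estimator}

We test each direction of a net for the presence of a center. Fix a small $\delta>0$. Let $\mathcal N$ be a set of at most $e^{Cn}$ unit vectors, $C=C(\delta)$, such that every unit vector has inner product at least $1-\delta/2$ with one of them. For $v\in\mathcal N$, we now write $c_k=v\cdot V_k/\sqrt n$. For fixed $v$ these are i.i.d.\ $N(0,1/n)$.

Since $\log r=o(n)$, with high probability $V_k\cdot V_j/n=\one\{k=j\}+o(1)$ for all $k,j$. Any bounded number of the $c_k$ then satisfy $\sum c_k^2\le1+o(1)$, for all $v$. In particular at most $2/\delta^2$ of them exceed $\delta$ in absolute value.

For a function $f$ and $z\sim N(0,1)$, put $g(c)=\E f(\sqrt\rho\,c+z)$, $g_*=g(1-\delta)$, and
\[
F(v)=r\,\E[f(v\cdot x)\mid V]=\sum_kg(c_k),\qquad\sigma^2=\max_{v\in\mathcal N}\E[f(v\cdot x)^2\mid V].
\]
We will choose $f$ and a deterministic $b$ so that, with high probability, for all $v\in\mathcal N$:
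\begin{itemize}
\item[(i)] $F(v)\ge b+\frac34g_*$ if $\max_kc_k\ge1-\delta$, and $F(v)\le b+\frac14g_*$ if $\max_kc_k\le1-2\delta$;
\item[(ii)] $r^2\sigma^2/g_*^2\le r^{(1+O(\delta))\theta}$.
\end{itemize}

These properties suffice. Split the data into $\lceil8(C+1)n\rceil$ equal blocks, and estimate $F(v)$ by $r$ times the median of the block averages of $f(v\cdot x_j)$. By the Chebyshev and Hoeffding inequalities, with high probability the error is $O(r\sigma\sqrt{n/m})$ for all $v\in\mathcal N$. By (ii), this is $o(g_*)$ when $m\ge nr^{(1+\epsilon)\theta}$ and $\delta$ is small enough.

Keep the $v$ whose estimate exceeds $b+g_*/2$. By (i), each of them is within $\sqrt{5\delta}$ of some $V_k/\sqrt n$, and every $k$ occurs. The vectors $V_k/\sqrt n$ are at mutual distance $\sqrt2+o(1)$. So a maximal $1$-separated subset of the kept vectors contains exactly one per center. Output this subset multiplied by $\sqrt n$, or $0$ if it does not have $r$ elements. Then $\limsup\MMSE\le5\delta$, and $\delta$ can be taken arbitrarily small.

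\paragraph{The case $\gamma\le1/2$.} Let $f=\He_p$ be the monic Hermite polynomial whose degree $p$ is the least odd integer with
\[
p\ge\rho+(1+\delta)\frac{\log r}\Lambda+\sqrt{\log r}.
\]
Then $g(c)=\rho^{p/2}c^p$, $p\to\infty$ and $p=(\gamma+o(1))\log r$. In particular $p\le\log r$, so
\begin{equation}\label{eq:p}
nr\,(8p/n)^p\le8pr\,e^{-(p-1)(\Lambda-\log8)}\le1 .
\end{equation}
The variables $z_k=n(2c_k)^p\one\{|c_k|\le1/4\}$ are symmetric and satisfy $|z_k|\le nc_k^2/4$. Using $(2p-1)!!\le p^p$,
\[
\E e^{\pm z_k}\le1+\tfrac12\E\big[z_k^2e^{nc_k^2/4}\big]\le1+n^2(8p/n)^p .
\]
By \eqref{eq:p}, $\E e^{\pm\sum_kz_k}\le e^n$. A union bound gives $|\sum_kz_k|\le(C+2)n$ for all $v\in\mathcal N$ with high probability. Thus
\[
\rho^{-p/2}F(v)=\sum_{k:\,|c_k|>1/4}c_k^p+O(2^{-p}).
\]
This sum has at most $16$ terms, and only one if some $c_k\ge1-\delta$. As $p$ is odd and tends to infinity, (i) holds with $b=0$.

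For (ii), we use
\[
\E\He_p(t+z)^2=p!\sum_j\binom pj\frac{t^{2j}}{j!}\le p!\,e^{2|t|\sqrt p}.
\]
Since $2\sqrt{p\rho}\le(1+o(1))\log r$, separating the indices with $|c_k|>\delta$ from the others gives $\sigma^2\le p!\,r^{\delta+o(1)}$. By Stirling's formula,
\[
r^2\sigma^2/g_*^2\le r^{2+O(\delta)}\Big(\frac{p}{e\rho}\Big)^p .
\]
If $\gamma>0$, then $p\sim\rho$ and the last factor is $r^{-\gamma+o(1)}$. If $\gamma=0$, then
\[
p\log\frac p{e\rho}\le(p-\rho)\log\frac p\rho\le(p-\rho)\log\frac{\log r}\rho\le(1+\delta)(\theta-2)\log r+o(\log r).
\]
In both cases (ii) follows.

\paragraph{The case $\gamma>1/2$.} Let $\lambda$ be the point of $[0,1]$ closest to $1/\gamma-1/2$, and let $f$ be the indicator of $[(1+\lambda)\sqrt\rho,\infty)$. Then $g$ is increasing and $g'$ is increasing on $(-\infty,1+\lambda]$. For fixed $c<1+\lambda$, both $g(c)$ and $g'(c)$ equal $r^{-\gamma(1+\lambda-c)^2/2+o(1)}$. Write
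\[
F(v)=\sum_kg(\min(c_k,\delta))+\sum_{k:\,c_k>\delta}\big(g(c_k)-g(\delta)\big),
\]
and let $b$ be the mean of the first sum. That sum is a $g'(\delta)\sqrt{r/n}$-Lipschitz function of the standard Gaussians $\sqrt n\,c_k$. By Gaussian concentration, with high probability it is within $O(\sqrt r\,g'(\delta))$ of $b$ for all $v\in\mathcal N$. Our choice of $\lambda$ gives $\gamma(1+2\lambda)\ge3/2$, so
\[
\sqrt r\,g'(\delta)/g_*=r^{1/2-\gamma(1+2\lambda)/2+O(\delta)}\to0 .
\]
The second sum has at most $2/\delta^2$ terms, all nonnegative, and $g(1-2\delta)=o(g_*)$. This proves (i).

Finally $\sigma^2=\max_vF(v)/r\le g(\delta)+2g(1+o(1))/(\delta^2r)$. Hence
\[
r^2\sigma^2/g_*^2\le r^{O(\delta)}\max\big\{r^{2-\gamma(1+\lambda)^2/2+\gamma\lambda^2},\ r^{1+\gamma\lambda^2/2}\big\}.
\]
The two exponents are $2-\gamma$ and $1+\gamma/2$ for $\gamma\le2/3$. They both equal $(2+\gamma)^2/(8\gamma)$ for $2/3\le\gamma\le2$. They are $2-\gamma/2$ and $1$ for $\gamma\ge2$. The larger one is always $\theta$. This proves (ii) and completes the proof of Theorem~\ref{thm:exp}. \qed

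\section{Conclusion}

The cost of learning a large random mixture is set by the moment tensors that have more entries than there are unknowns. At constant separation this gives an exactly solvable problem on the scale $m\asymp nr^2$, with a threshold that rises each time $r$ passes a power of $n$. The same mechanism makes the sample complexity superpolynomial when the dimension falls to $(\log r)^{1+o(1)}$.

Several questions are not settled here. For $r\asymp n^{d-1}$, and for diverging $\rho$ or $d$, we obtain the exponent of the threshold but not its constant. We do not treat $\log r\asymp n$. Finally, it remains to determine which part of the possible phase can be reached in polynomial time.

\appendix
\section{The formula for one spike}

Theorem 1.1 of~\cite{cmx} gives the following. Fix integers $K,D$ and a matrix $A$ with $K^D$ rows. Let $\mathbf X\in\R^{n\times K}$ be random with $\|\mathbf X\|_F^2\le nK$. For $t\ge0$ and a $K\times K$ matrix $h\succeq0$, observe
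\[
\sqrt{2t/n^{D-1}}\;\mathbf X^{\otimes D}A+W\qquad\text{and}\qquad\mathbf X\sqrt{2h}+W'.
\]
Let $nF_n(t,h)$ be the log-likelihood ratio of these observations against pure noise. Suppose that $\E F_n(0,\cdot)$ converges pointwise to a $C^1$ function $f$, and that $\E\sup|F_n-\E F_n|^2\to0$ on every compact set. Then
\[
\E F_n(t,0)\longrightarrow\sup_{Q\succeq0}\ \inf_{h\succeq0}\big\{f(h)-\tr(Qh)+t\tr(AA^\top Q^{\otimes D})\big\}.
\]

To obtain Lemma~\ref{lem:spike}, take $K=2$ and $\mathbf X=(\sqrt n\,u,\one)$, where $\one$ is the all-ones vector. Let the $l$th column of $A$ select $\sqrt{b_l}\,(\sqrt n\,u)^{\otimes l}\otimes\one^{\otimes(D-l)}$. At $t=1/2$ and $h=0$ the observations are equivalent to those of the lemma, and their mutual information is $n(\zeta(1)/2-\E F_n)$.

Comparing $\sqrt n\,u$ with a Gaussian vector through \eqref{eq:cont} gives $f(h)=\tr h-\frac12\log(1+2h_{11})$, which is $C^1$. Apart from a term $2h_{12}\,u\cdot\one/\sqrt n$, which vanishes in $L^2$, the law of $F_n$ given $u$ does not depend on $u$. On compact sets, $F_n$ is $O(n^{-1/2})$-Lipschitz in the noise, and it is Lipschitz in $(\sqrt t,\sqrt h)$ with a constant bounded in $L^2$. Gaussian concentration and a finite net then give the second hypothesis.

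Here $\tr(AA^\top Q^{\otimes D})=\sum_lb_lQ_{11}^lQ_{22}^{D-l}$. Restricting to diagonal $h$ shows that the infimum is $-\infty$ unless $Q_{11}<1$ and $Q_{22}\le1$. With $q=Q_{11}$, it is then at most
\[
\frac12\zeta(q)+\inf_{z\ge0}\Big\{(1-q)z-\frac12\log(1+2z)\Big\}=\frac12\big(\zeta(q)+q+\log(1-q)\big),
\]
with equality for $Q=\mathrm{diag}(q,1)$. Maximizing over $q$ proves the lemma.

\end{document}
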